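\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title[Polynomial versus unitary invariants]{The Largest Gap between Polynomial and Unitary Invariants of a Finite Group in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

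\begin{document}

\begin{abstract}
Generic orbits of a finite group $G\subset\GL_n(\C)$ can be separated by polynomial invariants, or by unitary invariants, which may also involve the conjugate variables. Let $\gamma$ and $\gamma^U$ be the degrees that the two kinds require. Katz showed that $\gamma^U$ can be smaller than $\gamma$ and asked what unitary invariants achieve for other groups.

We determine the largest possible saving in every sufficiently large dimension $n$: the supremum of $\gamma/\gamma^U$ over all finite groups is the least odd integer that is at least $n(n+1)/2$. Explicit irreducible monomial groups approach this value for every $n\ge2$, and $\gamma\le Cn^2\gamma^U$ holds in all dimensions with an absolute constant $C$. These upper bounds use the classification of finite simple groups. For abelian groups, an elementary argument shows that the supremum is $n+1$ for every $n\ge 2$.
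\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a finite subgroup of $\GL(V)$, where $V=\C^n$. The degree in which invariants first separate generic orbits controls the sample complexity of orbit recovery \cite{BBK}. For the ring $\C[V]^G$ it is also the degree needed to generate the field of rational invariants \cite{BGHR,BD}. Katz \cite{Katz} compares this ring with the larger ring $\C[x_1,\dots,x_n,\bar x_1,\dots,\bar x_n]^G$ of \emph{unitary invariants}. He gives cyclic groups for which cubic unitary invariants separate generic orbits and cubic polynomial invariants do not, studies the finite Heisenberg group, and asks whether conjugate variables improve the degree bounds for other groups. We show how far such an improvement can go.

\begin{remark}
A family of invariants \emph{separates generic orbits} if there is a nonempty real Zariski open set $\mathcal U\subset V$ in which any two points with the same invariants lie in one orbit. Since $G$ is finite, nothing changes if one of the two points is allowed to be arbitrary. Indeed, the invariants are finite-to-one on $\mathcal U$, so the points of $\mathcal U$ that share their values with a point outside $\mathcal U$ form a semialgebraic set of dimension less than $2n$.
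\end{remark}

\begin{definition}
Following \cite{Katz}, we write $\gamma(V,G)$ for the least $d$ such that the polynomial invariants of degree at most $d$ separate generic orbits, and $\gamma^U(V,G)$ for the corresponding number for unitary invariants. We write $\kappa_n$ for the least odd integer with $\kappa_n\ge\binom{n+1}2$.
\end{definition}

Our main result, Theorem \ref{thm:main}, says that for all sufficiently large $n$ and every finite $G\subset\GL_n(\C)$,
\[
\gamma^U(V,G)\le\gamma(V,G)\le\kappa_n\,\gamma^U(V,G),
\]
and that $\kappa_n$ cannot be replaced by any smaller real number. For abelian groups the best constant is $n+1$, for every $n\ge2$.

Apart from \cite{Katz}, the closest earlier work concerns abelian groups, whose invariant fields are studied through lattices of exponents in \cite{BGHR,BS,BCG}. In particular, Blum-Smith \cite{BS} compares polynomial generators with rational ones. We use the same lattices. For general groups, Blum-Smith and Derksen \cite{BD} prove $\gamma\le2D+1$, where $D$ is the degree needed to interpolate on a generic orbit. A version of their doubling appears in Section \ref{sec:reduction}, but a sharp constant requires that it be applied to only part of the representation. We know of no earlier bound on $\gamma/\gamma^U$ for all finite groups that is polynomial in $n$.

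\subsection{Motivating examples}

We first record what generic separation says about the group.

\begin{lemma}\label{lem:basic}
Let $d=\gamma^U(V,G)$.
\begin{enumerate}
\item If $h\in\GL(V)$ fixes every member of a family of invariants that separates generic orbits, then $h\in G$.
\item If $G$ has an element of order greater than $2$, in particular if $G$ is nonabelian, then $d\ge3$.
\item $|G|\le d^{2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A generic vector lies in one of the finitely many subspaces $\ker(h-g)$, $g\in G$, so one of them is $V$.

(2) Let $g\in G$ have an eigenvalue $\lambda\ne\pm1$. Let $h_t$ act by $e^{it}$ on its $\lambda$-eigenspace, by $e^{-it}$ on its $\bar\lambda$-eigenspace, and trivially on the others. In eigencoordinates, $h_t$ fixes every $g$-invariant monomial in $x,\bar x$ of degree at most $2$. If $d\le2$, then (1) puts every $h_t$ in the finite group $G$, which is impossible.

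(3) The real-valued invariants of degree at most $d$ are generically finite-to-one. Hence some $2n$ of them have nonzero Jacobian at a point $x$ with trivial stabilizer. Setting them equal to their values at $x$ gives a system with at least $|G|$ nondegenerate solutions. Apply B\'ezout's theorem.
\end{proof}

\begin{example}[The Heisenberg group]
The group $H_N\subset\GL_N(\C)$ of \cite{Katz} contains a scalar of order $N$. Its unitary invariants of degree less than $N$ are therefore fixed by all scalars of modulus one, and $\gamma^U\ge N$ by Lemma \ref{lem:basic}(1). So the degree $N$ in the first open problem of \cite{Katz} cannot be lowered, and we look for large gaps in other groups.
\end{example}

\begin{example}[Weights in geometric progression]\label{ex:cyclic}
Let $n,q\ge2$, and let $\Z_{q^n-1}$ act on $\C^n$ with weights $1,q,\dots,q^{n-1}$. The case $n=3$, $q=2$ appears in \cite{BS}. Put $u_i=x_i^q/x_{i+1}$, with indices modulo $n$. The exponent vectors of the $u_i$ span a lattice of index $q^n-1$, so the invariant Laurent monomials are exactly the $u^b$ with $b\in\Z^n$. The unitary invariants $|x_i|^2$ and $x_i^q\bar x_{i+1}$ determine $u$ generically.

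The monomial $u^b$ has degree $(q-1)\sum b_i$, and it is a polynomial exactly when $qb_i\ge b_{i-1}$ for all $i$. For a nonconstant polynomial this forces all $b_i\ge1$. Thus $u_1\cdots u_n$ is the only nonconstant invariant monomial of degree below $(n+1)(q-1)$. Its products with the $u_i$ are polynomials, and together with it they determine $u$. Hence
\[
\gamma^U\le q+1,\qquad \gamma=(n+1)(q-1).
\]
For $q=2$, cubic unitary invariants separate generic orbits although there is no nonconstant polynomial invariant of degree less than $n$.
\end{example}

\section{Weight Lattices and Abelian Groups}\label{sec:lattice}

Let $G$ be any finite subgroup of $\GL(V)$ and put $d=\gamma^U(V,G)$. Fix a decomposition $V=V_1\oplus\dots\oplus V_k$ into nonzero subspaces permuted by $G$, which we call \emph{blocks}. Let $T=(S^1)^k$ act by scalars on the blocks. Put $A=G\cap T$, a normal subgroup of $G$, and let $L\subset\Z^k$ be the lattice of characters of $T$ that are trivial on $A$. It has full rank and is stable under $G$.

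A \emph{semi-invariant} is a polynomial in $\C[V]$ on which $A$ acts by a character. An integer vector is \emph{short} if its $\ell^1$-norm is at most $d$. The \emph{support} of a function in a finite set is the subset on which it is nonzero.

\begin{lemma}\label{lem:short}
The lattice $L$ is generated by short vectors.
\end{lemma}

\begin{proof}
In coordinates adapted to the blocks, a unitary invariant of degree at most $d$ is a sum of monomials whose $T$-weights are short vectors of $L$. An element of $T$ annihilated by all short vectors of $L$ therefore lies in $A$, by Lemma \ref{lem:basic}(1). The claim follows by duality.
\end{proof}

\begin{lemma}\label{lem:box}
Let $\Lambda\subset\Z^l$ be a lattice of full rank generated by short vectors. There are \emph{widths} $w_1,\dots,w_l>0$ with $\sum w_i\le ld$ such that every box $\prod_i[t_i,t_i+w_i)$, $t\in\R^l$, meets $\Lambda$.
\end{lemma}

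\begin{proof}
Take independent short vectors $b_1,\dots,b_l\in\Lambda$ and put $w_i=\sum_j|b_{ji}|$. Expand the center of the box in this basis and round the coefficients to nearest integers. This gives a lattice point in the closed box. For the half-open box, replace each $t_i$ by $t_i-\varepsilon$, let $\varepsilon\downarrow0$, and use discreteness.
\end{proof}

\begin{lemma}\label{lem:pad}
Let $x,y\in V$ have nonzero components in every block.
\begin{enumerate}
\item If $y\notin Ax$, then some semi-invariant of degree at most $d$ vanishes at $y$ but not at $x$.
\item Suppose that $Gx\ne Gy$ and that the support of a semi-invariant $f$ in $Gx\cup Gy$ is a single $A$-orbit. Then a polynomial $G$-invariant of degree at most $\deg f+nd$ separates $x$ from $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If the components of $x$ and $y$ in some block are not proportional, use a linear form on that block. Otherwise $x=ty$ with $t\in(\C^*)^k\setminus A$, and $t^a\ne1$ for some short $a\in L$. Choose linear forms $\ell_i$ on $V_i$ with $\ell_i(y)=1$. Then $\ell^{a^+}-\ell^{a^-}$ works, where $a^\pm$ are the positive and negative parts of $a$.

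(2) Let the support be $Ap$, and let $b\in\Z^k$ represent the character of $f$. Lemma \ref{lem:box} gives $a\in L$ with $0\le a_i-b_i<w_i$. Choose linear forms $\ell_i$ on $V_i$ with $\ell_i(p)=1$. Then $f\ell^{a-b}$ is $A$-invariant and has support $Ap$. The sum of its $G$-translates is nonzero on $Gp$ and zero on the other orbit.
\end{proof}

\begin{theorem}\label{thm:abelian}
If $G$ is abelian, then $\gamma(V,G)\le(n+1)\gamma^U(V,G)$. For each $n\ge2$ the constant $n+1$ is optimal, even among cyclic groups.
\end{theorem}

\begin{proof}
Take common eigenlines as blocks, so that $A=G$, and combine the two parts of Lemma \ref{lem:pad}. For optimality, let $q\to\infty$ in Example \ref{ex:cyclic}.
\end{proof}

\section{The Twisted Monomial Groups}

We write $e_j$ for the elementary symmetric polynomials, with $e_0=1$, and $\Delta$ for the Vandermonde product. Put $\pi=x_1\cdots x_n$.

Let $m>n\ge2$ and set $u_i=x_i^m/\pi$. The homomorphism $u\colon(\C^*)^n\to(\C^*)^n$ commutes with permutations, and its kernel $A$ has order $m^{n-1}(m-n)$. Choose a scalar $\zeta$ with $\zeta^{m-n}=-1$, so that $u(\zeta x)=-u(x)$. Let $G_{m,n}$ be generated by $A$, the even permutation matrices, and $\zeta$ times the odd permutation matrices. Then $G_{m,n}/A\cong\Sym_n$, and an element $g$ lying over $\sigma$ satisfies
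\begin{equation}\label{eq:twist}
u(gx)=\sgn(\sigma)\,\sigma u(x).
\end{equation}
The representation is irreducible, because $A$ acts on the coordinate lines by distinct characters and these lines are permuted transitively.

\begin{theorem}\label{thm:lower}
For $m>n\ge2$,
\[
\gamma^U(\C^n,G_{m,n})\le m+n^2+2n-2,\qquad \gamma(\C^n,G_{m,n})\ge\kappa_n(m-n).
\]
\end{theorem}

\begin{proof}
Put $\rho_i=|x_i|^2$. Since $x_i^m\bar\pi=u_i|\pi|^2$, equation \eqref{eq:twist} shows that
\[
e_j(\rho)\quad(1\le j\le n),\qquad \Delta(\rho)\sum_i\rho_i^{\,j}x_i^m\bar\pi\quad(0\le j<n)
\]
are unitary invariants. Their degrees are at most $m+n^2+2n-2$. Suppose that they agree at $x$ and $y$, and that the $\rho_i(x)$ are distinct and nonzero. By the first family, we may move $y$ in its orbit so that $\rho(y)=\rho(x)$. The second family is then an invertible Vandermonde system, which gives $u(y)=u(x)$. Hence $y\in Ax$.

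A homogeneous polynomial invariant is a combination of Laurent monomials $u^b$ with a common value of $J=\sum b_i$, and its degree is $J(m-n)$. Suppose that it is nonzero and that $J$ is odd. Then $J>0$. The exponent of $x_i$ in $u^b$ is $mb_i-J\ge0$, so all $b_i$ are positive. By \eqref{eq:twist} the invariant is alternating in $u$, so the $b_i$ are distinct. Thus $J\ge\binom{n+1}2$, and so $J\ge\kappa_n$. It follows that all polynomial invariants of degree less than $\kappa_n(m-n)$ are fixed by the scalar $\zeta\notin G_{m,n}$. By Lemma \ref{lem:basic}(1), they do not separate generic orbits.
\end{proof}

\section{Primitive Groups}

For the matching upper bound we must control the group that acts inside a block. A finite group $P\subset\PGL(U)$ is \emph{primitive} if it permutes the summands of no direct sum decomposition of $U$ into two or more nonzero subspaces. In particular it is irreducible. Throughout this section $r=\dim U\ge2$.

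\begin{definition}
A finite set $X\subset\PP(U)$ is \emph{$D$-independent} if each of its points is the support in $X$ of a form of degree $D$. Let $\delta(P)$ be the least positive integer such that some free $P$-orbit is $(\delta(P)-1)$-independent.
\end{definition}

Independence persists when $D$ increases. It is a rank condition, so a generic orbit is free and $(\delta(P)-1)$-independent. Products of linear forms give $\delta(P)\le|P|$. By Jordan's theorem, $|P|$ is bounded in terms of $r$ when $P$ is primitive.

\begin{lemma}\label{lem:interp}
\begin{enumerate}
\item A union of $q$ disjoint $D$-independent sets is $(q(D+1)-1)$-independent.
\item If $c_1,\dots,c_m$ are distinct, then $\prod_{i<j}(t_i-c_j)$ is nonzero at $t=c$ and vanishes at every other rearrangement of $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $X$ be $D$-independent and $p\notin X$. Choose a linear form $\ell$ that vanishes at $p$ and nowhere on $X$, and a form $f$ of degree $D+1$ with $f(p)\ne0$. For a suitable form $h$ of degree $D$, the form $f-\ell h$ vanishes on $X$, and it is nonzero at $p$. To isolate a point $p$ of the union, multiply $q-1$ such forms by a form of degree $D$ that isolates $p$ in its own set.

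(2) Every permutation $\sigma\ne1$ has $\sigma(i)>i$ for some $i$.
\end{proof}

\begin{proposition}\label{prop:primitive}
There is an absolute constant $r_0$ such that $\delta(P)\le\frac35r^2$ for every finite primitive $P\subset\PGL_r(\C)$ with $r\ge r_0$.
\end{proposition}

\begin{proof}
By Aschbacher's reduction, in the form of \cite[Proposition 2.8]{GT}, one of the following holds.
\begin{itemize}
\item[(a)] $U=U_1\otimes U_2$ with $\dim U_i\ge2$, and $P\subset P_1\times P_2$ for finite groups $P_i\subset\PGL(U_i)$.
\item[(b)] $U=U_1^{\otimes j}$ with $j\ge2$, and $P\subset P_1\wr\Sym_j$ for a finite group $P_1\subset\PGL(U_1)$.
\item[(c)] $r=p^a$, and $P$ has a normal subgroup $E\cong\Z_p^{2a}$ that is the image of an irreducible extraspecial $p$-group.
\item[(d)] $E\trianglelefteq P\subset\operatorname{Aut}(E)$ for an irreducible nonabelian simple group $E$.
\end{itemize}
In (a) and (b) the groups $P_i$ are primitive, since a decomposition permuted by $P_i$ would give one permuted by $P$. Forms of degree $D$ restrict onto all forms of multidegree $(D,\dots,D)$ on a Segre variety. Taking a product of orbits therefore gives $\delta(P)\le\max_i\delta(P_i)$ in (a). In (b), take a tensor product of points from $j$ distinct generic $P_1$-orbits. It has trivial stabilizer, and Lemma \ref{lem:interp}(1) gives $\delta(P)\le j\delta(P_1)$.

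We claim that in (c) and (d), for large $r$,
\begin{equation}\label{eq:claim}
\delta(P)\le\tbinom{r+1}2+3.
\end{equation}
This implies the proposition. Indeed, Jordan's theorem and induction first give $\delta(P)\le Cr^2$ in all cases, with $C$ absolute. In (b) this improves to $\delta(P)\le Cjr^{2/j}\le Cr\log_2r$. Hence $\delta(P)\le\max(\frac35r^2,C')$ in (b), (c) and (d), with $C'$ absolute, and (a) inherits this bound by induction. It remains to prove \eqref{eq:claim}.

\emph{Groups with $\log|P|\le r^{1/6}$.} Represent the elements of $P$ by unitary matrices and put
\[
\|g\|=r^{-1/2}\min_{|\lambda|=1}\|g-\lambda I\|_{\mathrm{HS}}=\sqrt{2-2|\tr g|/r}.
\]
This function is subadditive and is invariant under conjugation and inversion. Let $g\ne1$. In (c), the group $E$ is its own centralizer and its nonidentity elements have trace zero. Either $g$ or a commutator $[g,t]$ with $t\in E$ is such an element, so $\|g\|\ge1/\sqrt2$. In (d), some $[g,t]$ with $t\in E$ is a nonidentity element of $E$. By Liebeck and Shalev \cite{LS}, every element of $E$ is a product of $O(\log|E|)$ conjugates of it. The mean of $|\tr|^2$ over $E$ is $1$, so some $h\in E$ has $\|h\|\ge1$. Hence $\|g\|$ is at least a constant multiple of $1/\log|E|$.

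In both cases $|\tr g|/r\le1-\eta$, where $\eta=cr^{-1/3}$ and $c>0$ is absolute. On the unit sphere, $v\mapsto\langle gv,v\rangle$ is $2$-Lipschitz with mean $\tr g/r$. By L\'evy's concentration inequality, it deviates from its mean by more than $\eta/2$ with probability $O(\exp(-c'r^{1/3}))$, where $c'>0$ is absolute. For large $r$, a union bound gives a unit vector $v$ with $|\langle gv,v\rangle|\le1-\eta/2$ for all $g\ne1$. If $D\ge2\eta^{-1}\log|P|$, the Gram matrix of the vectors $(gv)^{\otimes D}$ is strictly diagonally dominant, so these vectors are independent. Thus $\delta(P)=O(\sqrt r)$.

\emph{Groups with $\log|P|>r^{1/6}$.} In (c) we have $|P|\le p^{2a}|\GL_{2a}(p)|$, so $\log|P|=O(\log^2r)$. The Landazuri--Seitz bounds \cite{LaS} give the same estimate when $E$ is of Lie type. For large $r$, the classification of finite simple groups therefore leaves only $E=\Alt_m$, with $m$ large and $r<m^7$.

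Faithful representations of the double cover of $\Alt_m$ have dimension exponential in $m$ \cite{Wag}, so $U$ is an ordinary representation. By Rasala \cite{Ras}, a Specht module of dimension less than $2m^7$ has a row or a column of length $m-O(1)$, and a Specht module of dimension less than $m(m-3)/2$ is trivial or standard up to sign. Hence $U$ is the restriction of a Specht module whose diagram is neither self-conjugate nor rectangular. By Schur's lemma $P$ lies in the image of $\Sym_m$, so we may assume $P=\Sym_m$.

If $U$ is standard, then $m=r+1$, and we let $z_1,\dots,z_m$ be the linear forms permuted by $\Sym_m$. Otherwise, $U$ is reducible over $\Sym_{m-1}$ by the branching rule. Composing the invariant quadratic form with the projection onto a constituent gives a quadratic form with stabilizer $\Sym_{m-1}$, and we let $z_1,\dots,z_m$ be its translates. For generic $v$, the polynomial $\prod_{i<j}(z_i-z_j(v))$ has support $\{v\}$ in $\Sym_mv$, by Lemma \ref{lem:interp}(2). Homogenize it with invariant forms that equal $1$ at $v$. In the standard case these exist in every degree at least $2$, so $\delta(P)\le\binom m2+3$. In the other case the quadratic invariant suffices, and $\delta(P)\le m(m-1)+1\le3r$. This proves \eqref{eq:claim}.
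\end{proof}

\section{Separation of Generic Orbits}

We keep the notation of Section \ref{sec:lattice} and choose the number $k$ of blocks to be maximal. The stabilizer of each block then acts primitively on it. Throughout this section $n$ exceeds a sufficiently large absolute constant. Generic points are taken from a $G$-stable Zariski open set on which $G$ acts freely and all block components are nonzero.

\subsection{Blocks of higher dimension}

Let $N\trianglelefteq G$ consist of the elements that preserve each block of dimension at least $2$ and act on it by a scalar. Let $s'$ be the total dimension of these blocks.

\begin{proposition}\label{prop:high}
For generic $x$, some semi-invariant of degree at most $ns'd/5$ has support $Nx$ in $Gx$.
\end{proposition}

\begin{proof}
Consider one $G$-orbit of $l$ blocks of dimension $r\ge2$. The group $G$ acts on the product of their projective spaces through a subgroup $\overline G$ of $P\wr\Sym_l$, with $P$ primitive. Let $q\le l$ be the least number of colors in a coloring of these blocks that is preserved only by elements of $G$ fixing each of them.

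Assign distinct generic $P$-orbits to the colors, and choose a point of the product whose components lie in the assigned orbits. Its $\overline G$-orbit is free. By Lemma \ref{lem:interp}(1), forms of degree $q\delta(P)$ in each of the $l$ blocks interpolate arbitrary values on this orbit. This rank condition then holds at a generic point. Such forms are semi-invariants, and we multiply one of them for each $G$-orbit of blocks. It is thus enough to prove that $q\delta(P)\le nrd/5$.

Since $G$ is nonabelian, $d\ge3$. If $r\ge r_0$, Proposition \ref{prop:primitive} gives $q\delta(P)\le\frac35lr^2\le nrd/5$.

If $r<r_0$, then $\delta(P)$ is bounded. Choose blocks successively for as long as possible, each having an orbit of size at least $\sqrt n$ under the subgroup that fixes the earlier ones. There are at most $2\log|G|/\log n$ steps. Give each chosen block its own color, and color the rest injectively on each orbit of the final stabilizer. By Lemma \ref{lem:basic}(3),
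\[
q\le\sqrt n+\frac{4n\log d}{\log n}\le\frac{5nd}{\log n},
\]
which suffices for large $n$.
\end{proof}

\subsection{Small classes of lines}

The group $W=N/A$ acts faithfully on the set $I$ of one-dimensional blocks. Let $x_i$ be a coordinate on the line $i\in I$. The orbits on $I$ of the subgroup generated by the $3$-cycles in $W$ will be called \emph{classes}. That subgroup is the product of the alternating groups of the classes, and $G$ permutes the classes.

A class is \emph{large} if it has at least $10^{-4}n$ elements. Let $S$ be the union of the other classes, and let $G_0\subset G$ be the subgroup that fixes each line in $I\setminus S$. Put $N_0=N\cap G_0$ and $W_0=N_0/A$.

\begin{proposition}\label{prop:small}
For generic $x$, some semi-invariant of degree at most $n|S|d/5$ has support $Ax$ in $N_0x$.
\end{proposition}

\begin{proof}
We may assume $S\ne\emptyset$. The projection $\Lambda$ of $L$ to $\Z^S$ has full rank and is generated by short vectors. Let $w_i$ be its widths from Lemma \ref{lem:box}, and write $w(B)=\sum_{i\in B}w_i$. We first construct a small nonnegative vector in $\Lambda$ with trivial stabilizer in $W_0$.

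We adapt an argument of Bochert (see \cite[Section 3.3]{DM}). Call $B\subset S$ \emph{good} if every element of $W_0$ that fixes $B$ pointwise maps each class to itself. We claim that the complement of a minimal good set $B$ is good. If not, some $g\in W_0$ moves only points of $B$ and sends a point $\alpha\in B$ to another class. By minimality, some $h\in W_0$ fixes $B\setminus\{\alpha\}$ pointwise and moves $\alpha$. The only point moved by both $g$ and $h$ is $\alpha$, so $ghg^{-1}h^{-1}$ is a $3$-cycle on $\{\alpha,g\alpha,h\alpha\}$. Then $\alpha$ and $g\alpha$ lie in the same class, a contradiction. Replacing $B$ by its complement if necessary, we obtain a good set with
\[
|B|\,w(B)\le\tfrac14|S|\,w(S)\le\tfrac14|S|^2d.
\]

Call $i\in S$ \emph{heavy} if $w_i>100d$, and \emph{light} otherwise. At most $|S|/100$ indices are heavy. Assign to each $i$ a half-open interval of length $w_i$ as follows.
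\begin{enumerate}
\item In each class, place the intervals of the light indices outside $B$ end to end, starting at $0$. They lie in $[0,nd/100)$.
\item Starting at $nd/100$, place the intervals of the light indices in $B$ end to end, in increasing order of length.
\item Continue with the intervals of the heavy indices.
\end{enumerate}
Let $a\in\Lambda$ lie in the product of these intervals. Summing their right endpoints gives
\[
\sum_ia_i\le\frac{|S|nd}{100}+\frac{|B|+1}2\,w(B)+\frac{|S|}{100}\,w(S)
\le n|S|d\Bigl(\frac1{50}+\frac18+\frac1{2n}\Bigr)\le\frac{n|S|d}5 .
\]
Each value $a_i$ with $i\in B$ occurs only once in $a$, and $a$ is injective on each class. As $B$ is good, $a$ has trivial stabilizer in $W_0$.

Lift $a$ to $\tilde a\in L$. For $\sigma\in W_0$ we have $\sigma a-a=\sigma\tilde a-\tilde a\in L$, because $\sigma$ fixes all blocks outside $S$. So every linear combination of the monomials $x^{\sigma a}$ is a semi-invariant. Choose representatives $g_\tau\in N_0$ for $\tau\in W_0$, and consider the square matrix with entries $(g_\tau x)^{\sigma a}$. At $x_i=t^{a_i}$, its entries are nonzero constant multiples of $t^{\langle\sigma a,\tau a\rangle}$. For $\sigma\ne\tau$ we have $\langle\sigma a,\tau a\rangle<\langle a,a\rangle$, so the diagonal gives the only term of top degree in the determinant. The matrix is therefore invertible for generic $x$, and a suitable combination of the $x^{\sigma a}$ has support $Ax$.
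\end{proof}

\subsection{Large classes of lines}

For a large class $\Omega$, let $m_\Omega$ be the greatest common divisor of all differences $a_i-a_j$ with $a\in L$ and $i,j\in\Omega$. Some short vector of $L$ is nonconstant on $\Omega$, so $1\le m_\Omega\le d$. We write $\epsilon_i$ for the standard basis of $\Z^k$.

\begin{lemma}\label{lem:large}
For each large class $\Omega$ there are nonzero multiples $z_i$ of $x_i^{m_\Omega}$, $i\in\Omega$, on which $A$ acts by a common character, such that the functions $\xi_i=z_i/e_1(z_\Omega)$ satisfy $\xi_{gi}(gx)=\xi_i(x)$ for all $g\in G$. Here $z_\Omega=(z_i)_{i\in\Omega}$.
\end{lemma}

\begin{proof}
Let $a\in L$, and let $i,j,p,p',l,l'\in\Omega$ be distinct. Applying $1-(i\,j)(l\,l')$ and then $1-(i\,p\,p')$ to $a$ gives $(a_i-a_j)(\epsilon_i-\epsilon_p)\in L$. By $2$-transitivity, $m_\Omega(\epsilon_i-\epsilon_j)\in L$ for all $i,j\in\Omega$. This gives the common character.

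The group $\Alt(\Omega)\subset W$ permutes the $A$-invariant functions $(x_i/x_j)^{m_\Omega}$ up to scalars. The stabilizer of an ordered pair is perfect, so it fixes the corresponding function. Hence these functions have nonzero multiples $\phi_{ij}$ that $\Alt(\Omega)$ permutes exactly, and the family $(\phi_{ij})$ is unique up to a common scalar. By $3$-transitivity, the constant $\phi_{ij}\phi_{jl}/\phi_{il}$ is the same for all distinct $i,j,l$. Exactly one choice of the scalar makes it $1$, and then $\phi_{ij}=z_i/z_j$ for suitable $z_i$. By uniqueness, each $g\in G$ carries the normalized family of $\Omega$ to that of $g\Omega$.
\end{proof}

\subsection{Reduction to a single class}\label{sec:reduction}

\begin{proposition}\label{prop:reduce}
We have $\gamma(V,G)\le\binom{n+1}2d$, except possibly when all blocks are lines, they form one class $\Omega$, and $m_\Omega>(1-3/n)d$.
\end{proposition}

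\begin{proof}
Let $\nu\le10^4$ be the number of large classes, and put $s=s'+|S|$. The large classes contain $n-s$ lines in total. For generic $p$, the numbers $\xi_i(p)$, $i\in I\setminus S$, are defined and distinct. Multiplying the polynomials of Propositions \ref{prop:high} and \ref{prop:small} gives a semi-invariant $h_p$ of degree at most $nsd/5$ with support $Ap$ in $G_0p$.

Let $x,y$ be generic points in different orbits, and put $X=Gx\cup Gy$. Fix a large class $\Omega$. As $p$ ranges over $X$, the set $\{\xi_i(p):i\in\Omega\}$ takes at most $2\nu$ values. For each value other than the one at $x$, choose a form
\begin{equation}\label{eq:kill}
e_j(z_\Omega)-\alpha\,e_1(z_\Omega)^j,\qquad j\le|\Omega|,\quad\alpha\in\C,
\end{equation}
that vanishes at the corresponding points $p$ but not at $x$. Multiply these forms together and by
\[
\prod_{i<j\text{ in }\Omega}\bigl(z_i-\xi_j(x)\,e_1(z_\Omega)\bigr).
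\]
Let $f$ be the product of the results over all large classes. By Lemma \ref{lem:interp}(2), the support of $f$ in $X$ is $\{p\in X:\xi(p)=\xi(x)\}$. It meets $Gx$ in $G_0x$, and it meets $Gy$ in at most one $G_0$-orbit.

If $fh_x$ vanishes on $Gy$, its support in $X$ is $Ax$. Otherwise choose $p\in Gy$ at which it is nonzero. Lemma \ref{lem:pad}(1) gives a semi-invariant $b$ of degree at most $d$ with $b(x)=0\ne b(p)$, and then $fh_xh_pb$ has support $Ap$. In either case Lemma \ref{lem:pad}(2) separates $x$ from $y$ in degree at most
\begin{equation}\label{eq:total}
\deg f+\tfrac25nsd+(n+1)d.
\end{equation}

\emph{Suppose $\nu\ge2$.} Then $\deg f\le\bigl(\binom{n-s}2-10^{-8}n^2+2\cdot10^4n\bigr)d$. Since $\binom{n-s}2+\frac25ns\le\binom n2$, the bound \eqref{eq:total} is at most $\binom n2d$ for large $n$.

\emph{Suppose $\nu\le1$ and $s\ge2$.} At most one factor \eqref{eq:kill} occurs, so $\deg f\le\binom{n-s+1}2d$. Moreover
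\[
\binom n2-\binom{n-s+1}2=\frac{s(n-1)+(s-2)(n-s)}2\ge\frac25ns+1.
\]
So \eqref{eq:total} is at most $\binom{n+1}2d$.

\emph{Suppose $\nu=1$ and $s\le1$.} All blocks are lines and $G_0=A$, so we may take $h_x=h_p=1$. If a factor \eqref{eq:kill} occurs, then $f$ vanishes on $Gy$ and $b$ is not needed. The separating degree is therefore at most
\[
\tbinom{n-s}2m_\Omega+(n-s)d+nd .
\]
This is at most $\binom{n+1}2d$ if $s=1$, and also if $s=0$ and $m_\Omega\le(1-3/n)d$.
\end{proof}

\subsection{The extremal case}

\begin{proposition}\label{prop:extreme}
In the exceptional case of Proposition \ref{prop:reduce}, $\gamma(V,G)\le\kappa_nd$.
\end{proposition}

\begin{proof}
Here $G/A$ is $\Alt_n$ or $\Sym_n$. Write $m=m_\Omega$ and $\one=(1,\dots,1)$.

Let $a\in L$ be short. Its coordinates are congruent modulo $m$, and one of them has absolute value at most $d/n$. A coordinate different from that one has absolute value at least $m-d/n>d/2$, so there is at most one such coordinate. Since $2m-d/n>d$, the difference is $\pm m$. Thus $a$ is constant or has the form $\pm(m\epsilon_i-c\one)$, where
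\begin{equation}\label{eq:c}
m+(n-2)|c|\le d,\qquad\text{and hence}\qquad |c|\le4m/n^2 .
\end{equation}
Some nonconstant short vector exists. Fix its value of $c$. Then $v_i=m\epsilon_i-c\one$ lies in $L$ for every $i$. By \eqref{eq:c}, any nonconstant short vector of $L$ differs from some $\pm v_i$ by a short constant vector. So $L$ is generated either by the $v_i$ alone, or by the $v_i$ and one vector $c'\one$ with $0<nc'\le d$.

Put $u_i=z_i\pi^{-c}$. These functions are $A$-invariant and homogeneous of degree $m-nc\in(0,d]$, and $\xi_i=u_i/e_1(u)$. By Lemma \ref{lem:large}, $u_{gi}(gx)=\chi(g)u_i(x)$ for a character $\chi$ of $G/A$, which is trivial or the sign. Let $x,y$ be generic.

\emph{Case 1: $L$ is generated by the $v_i$ and $c'\one$.} A polynomial of degree at most $j$ in $u$, multiplied by a suitable power of $\pi^{c'}$, is an $A$-invariant polynomial in $x$ of degree at most $(j+1)d$. Indeed, no factor is needed if $c\le0$. If $c>0$, use $\pi^t$ with $c'\mid t$ and $jc\le t<jc+c'$.

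Assume $Gx\ne Gy$. If the sets $\{\xi_i(x)\}$ and $\{\xi_i(y)\}$ differ, then some $e_j(u)-\alpha e_1(u)^j$ vanishes at $y$ but not at $x$. Clearing denominators as above gives a polynomial on which $G/A$ acts by a character. Its square is a separating invariant of degree at most $2(n+1)d$.

If the two sets agree, then $\prod_{i<j}(u_i-\xi_j(x)e_1(u))$ has support $Ax\cup Ap$ in $Gx\cup Gy$, for some $p\in Gy$. One of the functions $u_i-u_i(p)$ and $\pi^{c'}-\pi(p)^{c'}$ is nonzero at $x$. Multiply by it, clear denominators, and sum over $G$. The resulting invariant separates $x$ from $y$ and has degree at most $(\binom n2+2)d$.

\emph{Case 2: $L$ is generated by the $v_i$.} The fibers of $u$ on $(\C^*)^n$ are now the $A$-orbits, and $u^b$ is a polynomial in $x$ exactly when $m\min_ib_i\ge c\sum_ib_i$. Write $e_j=e_j(u)$. By \eqref{eq:c}, the functions
\[
e_n^2e_ie_j\qquad(0\le i,j\le n)
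\]
are polynomials in $x$ of degree at most $4nd$. Those with $i+j$ even are $G$-invariant. They determine the $e_i$ of even index, and those of odd index up to a common sign. So if they agree at $x$ and $y$, then $u(y)=\varepsilon\,\sigma u(x)$ with $\varepsilon=\pm1$ and $\sigma\in\Sym_n$.

For $t\ge1$, let $J_t$ be the least odd integer with $J_t\ge\binom n2+tn$, and put
\[
F_t=e_n^{\,t}\,e_1^{\,J_t-\binom n2-tn}\,\Delta(u).
\]
This is a polynomial in $x$ when $tm\ge cJ_t$, which holds for large $t$. Take the least such $t$. If $t=1$, then $F_t$ has degree $\kappa_n(m-nc)\le\kappa_nd$ in $x$. If $t\ge2$, minimality gives $c\kappa_n>m$ and $cJ_t>(t-1)m$. By \eqref{eq:c}, the degree is then
\[
J_t(m-nc)\le\bigl(J_t-n(t-1)\bigr)m\le(\kappa_n+1)m\le\kappa_n(m+c)\le\kappa_nd .
\]

We have $F_t(y)=\varepsilon\sgn(\sigma)F_t(x)\ne0$. If $G/A=\Sym_n$ and $\chi=1$, agreement of the invariant $e_n^2e_1$ forces $\varepsilon=1$. If $G/A=\Sym_n$ and $\chi=\sgn$, agreement of the invariant $F_t$ forces $\varepsilon=\sgn\sigma$. If $G/A=\Alt_n$, both functions are invariant and force $\varepsilon=\sgn\sigma=1$. In each case $u(y)=u(gx)$ for some $g\in G$, so $y\in Gx$.
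\end{proof}

\section{Summary and Discussion}

\begin{theorem}[Main result]\label{thm:main}
For $n\ge2$, let $R_n$ be the supremum of $\gamma(\C^n,G)/\gamma^U(\C^n,G)$ over all finite $G\subset\GL_n(\C)$. There are absolute constants $n_0$ and $C$ such that the following hold.
\begin{enumerate}
\item For $n\ge n_0$,
\[
R_n=\kappa_n=\begin{cases}\binom{n+1}2&\text{if }n\equiv1,2\pmod 4,\\[2pt] \binom{n+1}2+1&\text{if }n\equiv0,3\pmod4.\end{cases}
\]
\item For every $n\ge2$, we have $\kappa_n\le R_n\le Cn^2$.
\item For every $n\ge2$, the supremum over abelian groups is $n+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Letting $m\to\infty$ in Theorem \ref{thm:lower} gives $R_n\ge\kappa_n$. Propositions \ref{prop:reduce} and \ref{prop:extreme} complete (1), and (3) is Theorem \ref{thm:abelian}.

For (2), it remains to see that $R_n$ is finite for each $n<n_0$. Declare no class to be large. The construction in Proposition \ref{prop:high}, with $q=l$, has degree bounded in terms of $n$ by Jordan's theorem. The construction in Proposition \ref{prop:small}, with all intervals placed end to end from $0$, has degree at most $n^2d$. The argument leading to \eqref{eq:total}, with $f=1$, then gives $\gamma=O_n(d)$.
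\end{proof}

\begin{remark}
The classification of finite simple groups enters only through Proposition \ref{prop:primitive}. The lower bounds and part (3) do not depend on it. We have not computed $n_0$.
\end{remark}

For a finite group, then, conjugate variables can lower the separating degree by an arbitrarily large factor, but that factor is at most quadratic in the dimension, whatever the order of the group. The groups $G_{m,n}$ show where the exact value comes from. Clearing the denominators of the $u_i$ contributes $n$, the Vandermonde product contributes $\binom n2$, and the sign twist forces the total to be odd.

\subsection{Open problems}

\begin{enumerate}
\item Is $R_n=\kappa_n$ for every $n\ge2$, or are there exceptional groups in small dimensions?
\item How large can $\gamma$ be when $\gamma^U=3$? Example \ref{ex:cyclic} attains $n+1$, while Theorem \ref{thm:main} gives the upper bound $O(n^2)$.
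\end{enumerate}

\end{document}
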